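# When fading social pressure makes content diffusion universal

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information diffusion, Fading memory, Bond percolation, Influence maximization

## Abstract

In user-centered diffusion models, a user shares a content at each time step with a probability $F$ that grows with a social pressure, and this pressure decays geometrically. We study this stochastic process on directed networks, for responses $F$ that are right-continuous and at most linear near zero.

With identical users, we prove that the spread is monotone on all networks, or submodular on all networks, exactly when the final outcome is that of the Independent Cascade model. When $\sup F=1$, we prove a zero–one law: either adding seeds never divides a user's probability of diffusing by more than 4, or the model is *universal*, in that networks of polynomial size evaluate arbitrary Boolean circuits, negations included. Every response, even a concave one, becomes universal once multiplied by a small enough constant. In both universal cases, it is NP-hard to distinguish networks in which $n^\varepsilon$ seeds reach almost all $n$ users from networks in which every seed set $S$ reaches at most $n^\varepsilon|S|$ users.

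Lastly, for a logistic response with a cutoff, positive weights and a low enough bias, the fraction of users reached from one seed can approximate any continuous $[0,1]$-valued function of the content.

## 1. Introduction

Diffusion models are used to predict how far a content will spread and to choose its initial diffusers, or seeds. Both uses rest on two expectations:

- More seeds, or a content that users like more, should give a larger cascade;
- If each user responds to her neighbors with diminishing returns, good seeds should be easy to find.

For the Independent Cascade model (IC) and for submodular threshold models, these are theorems [2, 3].

Lagnier, Gaussier and Kawala [1] proposed user-centered models, in which a user may diffuse at every step with a probability that depends on her interest in the content, her willingness to diffuse and the social pressure. In their DRUC model, each neighbor's contribution to the pressure is multiplied by $\delta<1$ at every step. They observed that their models are not bond percolations and that submodularity fails, and they used the greedy algorithm without a guarantee. This leaves open how much of the classical theory survives once pressure fades.

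The obstacle is that a user diffuses only once. An early seed can make several users diffuse on the same day instead of on different days, so that their common follower gets one occasion to diffuse instead of many. This inhibition is noisy. It also leaks, since the inhibiting seed spreads the content itself. We show that it can nevertheless be made almost perfect.

Under the regularity assumptions of Section 3.1, we obtain the following results. Users are identical except in (d).

(a) Monotonicity, submodularity and equivalence to a bond percolation, each required on all networks, are one and the same property. They hold only when the final outcome is that of IC (Theorem 1).

(b) If $\sup F=1$, a single network on which monotonicity fails by a factor greater than 4 makes the model universal (Theorem 2).

(c) For every response $F_0$ and every $\delta<1$, the response $wF_0$ is universal for all small enough $w>0$ (Theorem 3).

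(d) In the logistic model with a cutoff, positive weights and a low enough bias, the fraction of users reached can approximate any continuous $[0,1]$-valued function of the content (Theorem 4).

(e) In cases (b) and (c), influence maximization is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem 5).

These are worst-case results on directed networks. They concern the stochastic process itself, and not the recursion of [1] in which the pressure is replaced by its expectation.

Section 2 reviews related work and Section 3 states the problem. Section 4 characterizes the percolation case and develops the gadgets we need. Section 5 proves the universality results, Section 6 treats influence maximization, and Section 7 concludes.

## 2. Related work

Kempe et al. [2] showed that the spread is monotone and submodular in the IC and Linear Threshold models, so that the greedy algorithm achieves a ratio arbitrarily close to $1-1/e$. Mossel and Roch [3] treated independent uniform thresholds with arbitrary monotone submodular local functions. They proved that the expectation of any monotone submodular function of the final set is then monotone and submodular in the seed set. The greedy guarantee persists in several models with delays [4] or time decay [5]. That timing does not affect the final size of standard epidemics goes back to Ludwig [6], and we use a related construction due to Sellke [7].

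Responses that are nonlinear in recent exposures are also classical. In Greenwood's model [8], the infection probability in a generation is the same for any positive number of infectives. Dodds and Watts [9] study contagion with finite memory. Gargano et al. [10] consider deterministic thresholds with a time window. They show that the smallest seed set activating all users cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. Failures of monotonicity are known on evolving networks [11] and when individuals change their behavior during an outbreak [12]. Here the network is static, and an exposure never lowers a user's current probability of diffusing.

The standard polynomial inapproximability results for influence maximization use local functions with increasing returns. The factor $n^{1-\varepsilon}$ of [2] relies on deterministic thresholds. Schoenebeck and Tao [13] obtain a factor $n^\tau$, for some $\tau>0$, for every fixed local function that has $f(2)>2f(1)$ and is concave afterwards. Li et al. [14] obtain polynomial hardness for nearly submodular functions. Theorem 5 applies to a fixed concave response, and its negative case bounds seed sets of every size.

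Computing with the times of single events is a known idea in spiking networks [15], race logic [16] and space-time algebra [17], from which we borrow the operations minimum, maximum, delay and inhibition. Cascades with antagonistic nodes are also known to compute [18]. In our setting, inhibition has to be derived from purely positive influence. Our error reduction follows Moore and Shannon [19] and Valiant [20]. Amplification around an unstable fixed point is also used in [13].

## 3. Notations and problem statement

### 3.1. Notations

A network is a finite directed graph on $n$ users. We use the following notations.

- $\mathcal B(v)$ is the set of in-neighbors of $v$. We say that $v$ *follows* them.
- $T_v\in\{0,1,\dots,\infty\}$ is the time at which $v$ diffuses. Seeds have $T_v=0$.
- For a decay $\delta\in[0,1)$, with $0^0=1$, the social pressure on $v$ is
$$SP_v(t)=\sum_{u\in\mathcal B(v),\ T_u\le t}\delta^{\,t-T_u}.$$
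- A *response* is a nondecreasing, right-continuous function $F:[0,\infty)\to[0,1]$ with $F(1)>0$ and $F(\xi)\le C\xi$ for some constant $C$. We write $F^*=\sup F$.
- A user who has not diffused by time $t$ does so at time $t+1$ with probability $F(SP_v(t))$, using an independent coin. A *model* is a pair $(F,\delta)$.
- For a seed set $S$, $P_v(S)$ is the probability that $T_v<\infty$. The spread is $\sigma(S)=\sum_vP_v(S)$.

Greenwood's model is the case $\delta=0$, $F(\xi)=w\min(\xi,1)$. The stochastic form of DRUC corresponds to
$$F_a(\xi)=\frac{\mathbf 1\{\xi\ge\xi_0\}}{1+e^{-a-\lambda_3\xi}},\tag{1}$$
where $a$ collects the bias, the thematic interest and the activity. The cutoff $\xi_0\in(0,1]$ is our addition. Without it, every reachable user eventually diffuses as soon as $\delta>0$.

If exactly $m$ in-neighbors of a user diffuse, at times $\tau=(\tau_1,\dots,\tau_m)$, then she diffuses with probability
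$$\pi(\tau)=1-\prod_{t\ge0}\Big(1-F\Big(\sum_{i:\tau_i\le t}\delta^{\,t-\tau_i}\Big)\Big).$$
Let $p$ be this value for $m=1$, so that $\pi(\tau)\ge p\ge F(1)$. The *timing ratio* $\rho$ is the supremum of $\pi(\tau)/\pi(\tau')$ over vectors of the same length.

Put $p(\eta)=1-\prod_{s\ge0}(1-F((1+\eta)\delta^s))$. Right-continuity and dominated convergence give
$$p(\eta)\to p\quad\text{as }\eta\downarrow0.\tag{2}$$
If exposures are $G$ steps apart, the pressure $s$ steps after the latest one lies between $\delta^s$ and $\delta^s/(1-\delta^G)$. Hence
$$\pi(G,2G,\dots,mG)\to1-(1-p)^m\quad\text{as }G\to\infty.\tag{3}$$

### 3.2. Problem statement

We fix a model and ask which functions $S\mapsto P_v(S)$ its networks produce. We consider three properties.

1. The model is a *bond percolation* if every network has a law on its sets of edges under which, for all $S$ and $v$, $P_v(S)$ is the probability that $v$ is reachable from $S$. As in [1], the edges may be dependent.
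2. It is *4-monotone* if $P_v(S')\ge P_v(S)/4$ for all networks, users $v$ and sets $S\subseteq S'$.
3. It is *universal* if the following holds. Given a Boolean circuit $\Gamma$ on $k$ bits with $\Gamma(0,\dots,0)=0$ and $\varepsilon>0$, one can build, in time polynomial in $|\Gamma|$ and $1/\varepsilon$, a network with $k$ source users and a user $z$ such that $|P_z(S)-\Gamma(\mathbf 1_S)|\le\varepsilon$ for every set $S$ of sources.

The circuit "$y$ and not $x$" shows that a universal model violates monotonicity by arbitrarily large factors.

## 4. Diffusion models with fading memory

A *gadget* is a network without seeds, with one output user and some input users. The inputs follow nobody in the gadget, and their diffusion times $t_i\in\{0,1,\dots,\infty\}$ are prescribed. We use three facts throughout.

- Shifting all inputs in time shifts the law of the process.
- The process up to time $s$ depends only on the inputs that arrive before $s$. We call this *causality*.
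- If gadgets are wired together without feedback, the coins of each gadget are independent of its input times.

### 4.1. Relays

Let $J$ be the geometric variable with $\Pr(J=j)=F^*(1-F^*)^j$ for $j\ge0$. Thus $J=0$ when $F^*=1$.

**Lemma 1.** *Let $d_1,\dots,d_r\ge2$ be integer delays, let $0<\varepsilon<1/2$, and write $t^*=\min_i(t_i+d_i)$. There are acyclic gadgets, called relays, whose output never diffuses before $t^*$ and which have either of the following guarantees whenever $t^*<\infty$.*

*(a) The output diffuses by time $t^*+K$ with probability at least $1-\varepsilon$, where $K=O(\log(1/\varepsilon))$. The size is polynomial in $r$, $\max_i d_i$ and $\log(1/\varepsilon)$.*

*(b) The law of the output time is within $\varepsilon$, in total variation, of the law of $t^*+J$.*

**Proof.** Choose $K\ge1$ with $(1-F(1))^K\le\varepsilon/3$. Take $X=1$ for (a). For (b), take an integer $X\ge1$ with $K(F^*-F(X))\le\varepsilon/3$.

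Attach to input $i$ a chain of $d_i+K-2$ layers of $M$ users. The first layer follows the input, and every user of a later layer follows the whole previous layer. The output follows the last $K$ layers of every chain. Layer $j$ of chain $i$ cannot diffuse before $t_i+j$, so the output cannot diffuse before $t^*$.

Consider a chain that attains $t^*$. If a user of layer $j-1$ diffuses at time $t_i+j-1$, then the users of layer $j$ diffuse at time $t_i+j$ independently, each with probability at least $F(1)$. Choose $M$ so that
$$(\max_id_i+K)\Pr\big(\mathrm{Bin}(M,F(1))<X\big)\le\varepsilon/3.$$
With probability at least $1-\varepsilon/3$, the output then has pressure at least $X$ at the $K$ times $t^*-1,\dots,t^*+K-2$. At each of them, its probability of diffusing lies in $[F(X),F^*]$. Both guarantees follow. In case (a), $M$ is logarithmic in $(\max_i d_i+K)/\varepsilon$. □

Any number of outputs can follow the same layers, each with the same guarantee. We call such a group an *audience*. When $F^*=1$, the output in (b) may also follow other users, provided none of them diffuses before $t^*$.

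### 4.2. Equivalence with previous models

**Theorem 1.** *For every model, the following are equivalent:*

*(i) $\rho=1$;*

*(ii) on every network and for every seed set, the final set has the same law as in IC with edge probability $p$;*

*(iii) the model is a bond percolation;*

*(iv) $\sigma$ is monotone on every network;*

*(v) $\sigma$ is submodular on every network.*

**Proof.** Assume (i). By (3), $\pi(\tau)=f(m):=1-(1-p)^m$ for every $\tau$ of length $m$.

Give each user an independent uniform variable $U_v$. Let a non-seed $v$ diffuse at time $t+1$ for the first $t$ such that
$$1-\prod_{s\le t}\big(1-F(SP_v(s))\big)>U_v.$$
This process has the required law. Let $A$ be its final set, and let $A^*$ be the smallest superset of $S$ that contains every $v$ with $f(|\mathcal B(v)\cap A^*|)>U_v$.

The set $A$ has this closure property, so $A^*\subseteq A$. Conversely, if $v$ diffuses at time $t+1$, then $U_v<f(m)$, where $m$ counts her in-neighbors that diffused by time $t$. Induction on time gives $A\subseteq A^*$. Thus $A$ is the outcome of the threshold model with local function $f$, which has the law of IC [2]. This proves (ii).

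Next, (ii) implies (iii). Also (iii) implies (iv) and (v), because the number of users reachable from $S$ in a fixed graph is monotone and submodular.

Suppose finally that (i) fails, so that $\pi$ is not constant on vectors of some length $m$. Let
$$\tilde\pi(\tau)=\mathbb E\,\pi(\tau_1+J_1,\dots,\tau_m+J_m),$$
where the $J_i$ are independent copies of $J$. For a bounded function $g$ of one variable, $\tilde g(t)=\mathbb E g(t+J)$ satisfies
$$\tilde g(t)=F^*g(t)+(1-F^*)\tilde g(t+1).$$
This averaging is therefore injective, and it fixes constants. Applying it coordinate by coordinate, we see that $\tilde\pi$ is not constant. Choose $\tau,\tau'$ with $h=\tilde\pi(\tau)>l=\tilde\pi(\tau')$.

Take sources $y,x_1,x_2$ and $m$ relays of type (b). Relay $i$ has delay $2+\tau'_i$ from $x_1$ and from $x_2$, and delay $2+\max_j\tau'_j+\tau_i$ from $y$. A user $z$ follows the $m$ outputs. With accurate enough relays, $P_z(\{y\})$ is arbitrarily close to $h$, and $P_z(S)$ is arbitrarily close to $l$ for every set $S$ of sources that contains $x_1$ or $x_2$.

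Now add $N$ users who follow only $z$, so that $\sigma(S)=NpP_z(S)+O(1)$ as $N\to\infty$. Adding $x_2$ to $\{y\}$ changes the spread by about $-Np(h-l)$. Adding it to $\{y,x_1\}$ changes the spread by an arbitrarily small multiple of $N$. Hence (iv) and (v) both fail. □

### 4.3. Gates

A *task* assigns two times $\alpha,\beta$, possibly infinite, to each vector of input times. Fix a latency $c$. A gadget is *early* if its output diffuses before $\alpha$; for $\alpha=\infty$, this means that it diffuses at all. It is *late* if $\beta<\infty$ and its output has not diffused by time $\beta+c$. It is a *gate with error $\varepsilon$* if, for every input vector, each of these two events has probability at most $\varepsilon$.

We use three tasks.

- OR has $\alpha=\beta=\min_it_i$. Relays perform it and are never early.
- AND has $\alpha=\beta=\max(t_1,t_2)$.
- $\mathrm{INH}(y;x)$ has $\alpha=\infty$ if $t_x\le t_y$, and $\alpha=0$ otherwise. It has $\beta=t_y$ if $t_x=\infty$, and $\beta=\infty$ otherwise.

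So INH must transmit $y$ when $x$ is absent. It must stay silent when $y$ is absent or when $x$ arrives no later than $y$. An *inhibitor* is an INH gate with error $1/100$.

**Lemma 2.** *If a model has an inhibitor, then for every $0<\varepsilon<1/2$ it has AND and INH gates with error $\varepsilon$, size polynomial in $1/\varepsilon$ and latency $O(\log(1/\varepsilon))$.*

**Proof.** *A first AND gate.* Let $c$ be the latency of the inhibitor. Use relays of type (a) with error $1/100$ and parameter $K$. Given inputs $a,b$, let $a'$ and $a''$ be relays of $a$ with delays $2$ and $2+K+c$. Put
$$z=\mathrm{INH}(a';b),\qquad R(a,b)=\mathrm{INH}(a'';z).$$

If $t_b\le t_a<\infty$, then, except with probability $4/100$, $z$ is silent and $R(a,b)$ diffuses within a bounded time of $t_a$. If $t_a<\infty=t_b$, then, except with probability $3/100$, $z$ diffuses no later than $a''$ and $R(a,b)$ is silent. If $t_a=\infty$, then $R(a,b)$ is silent except with probability $1/100$.

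Take the OR of $R(a,b)$ and $R(b,a)$. It is late with probability at most $5/100$. If an input is absent, it diffuses with probability at most $4/100$. By causality, this also bounds the probability that it diffuses before the later input arrives. We thus have an AND gate with error $1/16$.

*Error reduction.* Consider a gate with error $1/8$ for any task. From four copies $g_1,\dots,g_4$ on the same inputs, form
$$\mathrm{OR}\big(\mathrm{AND}(g_1,g_2),\mathrm{AND}(g_3,g_4)\big).$$

Fix the inputs, and let $u\le1/8$ be the probability that one copy is early. An AND can diffuse before $\alpha$ only if both of its inputs do, or if exactly one does and the AND is itself early. The new gate is therefore early with probability at most
$$2(u^2+2u/16)\le u/2.$$
After a constant increase of the latency, it is late with probability at most
$$(2/8+1/16)^2+1/100<1/8.$$

After $j$ such steps, the size is $O(4^j)$, the latency is $O(j)$, and the two probabilities are at most $2^{-j}$ and $1/8$. Take the OR of $r$ copies, through a relay with error $\varepsilon/2$. The two probabilities are now at most $r2^{-j}$ and $8^{-r}+\varepsilon/2$. Suitable $r,j=O(\log(1/\varepsilon))$ complete the proof. □

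**Proposition 1.** *A model that has an inhibitor is universal. Moreover, let $\varphi$ be any $[0,1]$-valued function on the subsets of $k$ inputs with $\varphi(\emptyset)=0$, let $T\ge0$ be an integer, and let $\varepsilon>0$. There is a network whose expected fraction of diffusing users is within $\varepsilon$ of $\varphi(I)$ whenever the inputs in $I$ arrive by time $T$ and the others never do. These networks are acyclic if the inhibitor is.*

**Proof.** Let $x_1,\dots,x_k$ be the inputs, and let $y$ be a relay of all of them with delay $T+2$. Suppose that some input arrives and that no gate errs. Then $\mathrm{INH}(y;x_i)$ diffuses exactly when $x_i$ does not.

Move all negations of the circuit to its inputs, which at most doubles the number of AND and OR gates. Replace these gates by those of Lemmas 1 and 2, with error a small multiple of $\varepsilon/|\Gamma|$. A union bound shows that the output is correct with probability at least $1-\varepsilon$. If no input arrives, nobody diffuses. Taking $T=0$ gives universality.

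For $\varphi$, build circuits for the $r$ functions $\mathbf 1\{\varphi\ge j/r\}$, $1\le j\le r$, and give each output an audience of $Q$ users. As $Q\to\infty$, the audiences make up almost the whole network. The expected fraction reached is then within $1/r$ of $\varphi(I)$, up to the errors of the gates and relays. □

## 5. Universality

It remains to find an inhibitor. We call the inputs $(y;x)$ *free* if $t_y<\infty=t_x$, and *blocked* if $t_x\le t_y$ and $t_x<\infty$. Every gadget is silent when both inputs are absent, so only these two cases need to be checked.

### 5.1. A zero–one law

**Theorem 2.** *Let $F^*=1$. Either the model is 4-monotone, or it has an inhibitor and is universal. If $\rho>4$, the second case holds with an acyclic inhibitor.*

**Proof.** Suppose that a network $\mathcal G$ has a user $z$ and sets $S\subseteq S'$ such that
$$h=P_z(S),\qquad l=P_z(S'),\qquad r=l/h<1/4.$$
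If $\rho>4$, the construction in the proof of Theorem 1 gives such a network, and it is acyclic. Note that $p<1$, since otherwise $\rho=1$ and each $P_z$ is monotone by Theorem 1(ii).

Write $t_0=\min(t_x,t_y)$. Call a pair $(u,v)$ *attainable* if, for every $\varepsilon>0$, there are a gadget and a constant $c$ with the following property. The probability that the output diffuses, and the probability that it does so by time $t_0+c$, are both within $\varepsilon$ of $u$ for all blocked inputs, and both within $\varepsilon$ of $v$ for all free inputs.

The set of attainable pairs is closed. It suffices to show that it contains $(0,1)$.

*Step 1: $(l,h)$ is attainable.* In a copy of $\mathcal G$, make each user of $S'$ the output of a relay of type (b) with delay 2 from $x$. For the users of $S$, give this relay the second input $y$, also with delay 2. Recall that $J=0$.

With probability arbitrarily close to 1, the first users of the copy to diffuse do so together at time $t_0+2$. They form the set $S'$ for blocked inputs and the set $S$ for free inputs. The active chains point only to these users, so the copy then evolves as $\mathcal G$ does from that seed set. Take $z$ as the output and $c$ large.

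*Step 2: if $(u,v)$ is attainable, so is $(1-e^{-\kappa u},1-e^{-\kappa v})$ for every $\kappa>0$.* Appending a path of $j$ users to the output multiplies both coordinates by $p^j$. The OR of $N$ such copies then maps each coordinate $u$ to $1-(1-p^ju)^N$. Take $N=\lceil\kappa p^{-j}\rceil$ and let $j\to\infty$.

*Step 3: a double inhibition.* Let $(u,v)$ be attainable, and let $a,b$ be the outputs of two copies of a gadget for it. Take a gadget $g_1$ for the pair $(1-e^{-2r},1-e^{-2})$, which is attainable by Steps 1 and 2. Take also a gadget $g_2$ for $(l,h)$. Form
$$z_1=g_1(a';b),\qquad z_2=g_2(a'';z_1),$$
where $a'$ and $a''$ are relays of $a$.

Outside an event of arbitrarily small probability, each of $a,b,z_1,z_2$ diffuses within a bounded time of $t_0$ or never. We can therefore choose the delay of $a'$ so that $g_1$ is blocked whenever $b$ diffuses. We then choose the delay of $a''$ so that $g_2$ is blocked whenever $z_1$ diffuses. Put
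$$A=e^{-2}+r(1-e^{-2}),\qquad B=r(1-e^{-2r}).$$
Up to arbitrarily small errors, we obtain the following probabilities.

| Diffusing among $a,b$ | $z_1$ diffuses | $z_2$ diffuses |
|---|---|---|
| neither | $0$ | $0$ |
| $a$ only | $1-e^{-2}$ | $hA$ |
| $b$ only | $1-e^{-2r}$ | $hB$ |
| both | $1-e^{-2r}$ | $h(B+e^{-2r})$ |

Given the inputs, $a$ and $b$ are independent. Attainability is therefore preserved when we apply to both coordinates the map
$$u\mapsto h(A+B)(u+\mu u^2),\qquad\text{where }\ \mu=\frac{e^{-2r}-A}{A+B}.$$
Since $r<1/4$, we have $A<0.352$, $B<0.099$ and $e^{-2r}>0.606$. Hence $\gamma:=\mu-1/2$ is positive.

*Step 4: amplification.* For $0<s<1$, Steps 2 and 3 show that attainability is preserved by the increasing map
$$\Psi(u)=1-\exp\big(-(1-s)(u+\mu u^2)\big).$$
Uniformly for $0\le u\le2s/\gamma$,
$$\Psi(u)=u\big(1-s+\gamma u+O(s^2)\big).$$
Put $u_-=s/(2\gamma)$ and $u_+=3s/(2\gamma)$. Fix $s$ so small that $\Psi(u)\le(1-s/4)u$ on $[0,u_-]$, that $\Psi(u_+)\ge u_+$, and that $1-e^{-2s/\gamma}\ge u_+$.

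Apply Step 2 to $(l,h)$ with $\kappa=2s/(\gamma h)$. The first coordinate of the result is at most $2sr/\gamma\le u_-$, and the second is at least $u_+$. Under iteration of $\Psi$, the first coordinate tends to 0 and the second stays at least $u_+$. So some pair $(0,v)$ with $v>0$ is attainable. Step 2 with $\kappa\to\infty$ gives $(0,1)$.

All these gadgets are acyclic if $\mathcal G$ is. Universality follows from Proposition 1. □

### 5.2. Users with a low willingness to diffuse

We now scale the response by a willingness $w$. A relay then has a timing uncertainty of order at least $1/w$, so we can no longer synchronize users as above. Instead, a short wave uses up a small fraction of the users on many long paths, which is enough to cut all the paths that would have transmitted.

**Theorem 3.** *For every response $F_0$ and every $\delta\in[0,1)$, there is $w_0>0$ such that, for all $0<w\le w_0$, the model $(wF_0,\delta)$ has an acyclic inhibitor and is universal.*

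**Proof.** Let $f=F_0(1)$, so that $p\ge wf$. Asymptotic notation refers to $w\to0$, with constants that depend only on $F_0$ and $\delta$. Set
$$m=\lceil w^{-2}\rceil,\qquad D=\lceil w^{-3/4}\rceil,\qquad L=\lceil w^{-1/3}\rceil,\qquad N=\lceil p^{-L}\rceil.$$
The gadget depends on a delay $T$, chosen below, and has four parts.

- There are $D$ layers of $m$ *blocking users*. The first layer follows $x$, and every user of a later layer follows the whole previous layer.
- There are relays $y_1,\dots,y_m$ of $y$, of type (a), with delays $T,2T,\dots,mT$ and error $w/m$. Their parameter $K$ does not depend on $T$.
- From each $y_j$ start $N$ disjoint paths of $L$ users. Every path user also follows all blocking users.
- The output $z$ follows the last user of every path.

*Waiting times.* Say that a user *lingers* if she diffuses more than $\Lambda$ steps after her most recent exposure. If her in-degree is $\Delta$, her pressure $s$ steps after that exposure is at most $\Delta\delta^s$. Summing over her exposures, she lingers with probability at most $C\Delta^2\delta^\Lambda/(1-\delta)$.

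Use a positive integer $\Lambda=\Lambda_1=O(\log(1/w))$ for the blocking users, and $\Lambda=\Lambda_2=O(L\log(1/w))$ for the path users and $z$. Since $\log N=O(L\log(1/w))$, the constants can be chosen so that, with probability $1-o(1)$, none of these users lingers.

By (2), we can choose $T>K+D\Lambda_1+(L+1)\Lambda_2$ so large that $\eta=Dm\,\delta^{T-D\Lambda_1}$ satisfies $p(\eta)^L\le2p^L$.

*Free inputs.* With probability at least $1-w$, every $y_j$ diffuses in $[t_y+jT,\,t_y+jT+K]$. Given this, the paths are traversed independently, each with probability $p^L$. Each $y_j$ thus has a traversed path with probability at least $1-1/e$. With probability $1-o(1)$, at least $m/2$ of them do.

Without lingering, the paths of $y_j$ end within $(t_y+jT,\,t_y+(j+1)T)$. Hence $z$ has pressure at least 1 at $m/2$ or more distinct times. The probability that it has not diffused by time $t_y+(m+1)T$ is at most
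$$(1-wf)^{m/2}+o(1)=o(1).$$

*Blocked inputs.* Write $\theta_i=t_x+D\Lambda_1+i\Lambda_2$. Except with probability $D(1-wf)^m+o(1)=o(1)$, some user of blocking layer $i$ diffuses at time $t_x+i$ for every $i$, and no blocking user diffuses after $\theta_0$. Condition on such a history of the blocking users, and on the history of the relays.

Call a path *open* if each of its users diffuses strictly after her predecessor, the first one after $y_j$. Since $y_j$ cannot diffuse before $t_x+T$, all $L$ users of an open path must first resist a pressure of at least 1 during $D$ steps. This has probability at most $e^{-wfDL}$.

Now consider a path user who is still inactive when her predecessor diffuses, at a time at least $t_x+T$. Her pressure $s$ steps later is at most $(1+\eta)\delta^s$, so she diffuses with conditional probability at most $p(\eta)$. The probability that some path is open is therefore at most
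$$mN\cdot2p^L\,e^{-wfDL}\le4m\,e^{-fw^{-1/12}}=o(1).$$

Suppose that nobody lingers. If the $i$-th user of a path diffuses after $\theta_i$, her most recent exposure came after $\theta_{i-1}$, and hence from her predecessor. By backward induction, a path whose last user diffuses after $\theta_L$ is open.

So, with probability $1-o(1)$, $z$ does not diffuse outside $(t_x,\theta_{L+1}]$. Since the response is at most $w$, it diffuses inside this interval with probability at most
$$w\big(D\Lambda_1+(L+1)\Lambda_2\big)=O\big(w^{1/4}\log(1/w)\big)=o(1).$$

Both errors are below $1/100$ for small $w$, and Proposition 1 applies. □

### 5.3. Dependence on the content

We now let users differ through their profiles. Contents and profiles are unit vectors of $\mathbb R^d$. A user with profile $e$ responds to a content $q$ according to (1), with
$$a=\lambda_0+\lambda_1\langle e,q\rangle.$$
The activity term, taken equal for all users, is absorbed in $\lambda_0$. Let $\sigma_q$ be the resulting spread.

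**Theorem 4.** *Fix $\lambda_1,\lambda_3>0$, $\delta\in[0,1)$ and $\xi_0\in(0,1]$. For every sufficiently negative $\lambda_0$, the following holds. For every $d$, every continuous function $\psi$ from the unit sphere of $\mathbb R^d$ to $[0,1]$ and every $\varepsilon>0$, there is an acyclic network with profiles and a seed $v_0$ such that*
$$\big|\sigma_q(\{v_0\})/n-\psi(q)\big|\le\varepsilon\quad\text{for every content }q.$$

**Proof.** Let $e_1,\dots,e_d$ be the standard basis. All users in gates and audiences get the profile $e_1$. They then share a response $F_a$ with $|a-\lambda_0|\le\lambda_1$. We first build one inhibitor that works for all these values of $a$.

Let $m=\lceil2|\lambda_0|/\lambda_3\rceil$. Choose $G\ge1$ with $\delta^G\le1/2$, and let $W$ be the number of integers $s\ge0$ with $2\delta^s\ge\xi_0$. Take $m$ relays of type (b), where relay $i$ has delay $2+iG$ from $x$ and delay $2+mG$ from $y$. The output follows these $m$ relays. We build the relays for the smallest value of $a$. Since $F^*=1$, the proof of Lemma 1 shows that they work for all larger values too.

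Suppose that the relays are on time. For blocked inputs, the exposures of the output are $G$ steps apart, so it diffuses with probability at most $mWe^{a+2\lambda_3}$. For free inputs, the exposures are simultaneous, so it fails to diffuse at the next step with probability at most $e^{-a-\lambda_3m}$. Both bounds tend to 0 as $\lambda_0\to-\infty$, uniformly in $a$. This gives the common inhibitor.

Lemma 1(a), Lemma 2 and Proposition 1 use the response only through the inhibitor and a lower bound on $F(1)$. Their networks therefore work for all contents at once.

Give $v_0$ exactly $N$ followers of each profile $e_i$, who follow nobody else. Those of profile $e_i$ diffuse independently, by time $W$ or never, with a probability that is continuous and strictly increasing in the coordinate $q_i$. This dependence has a uniformly continuous inverse. By Chebyshev's inequality, for large $N$ the observed frequencies determine $q$ to any required accuracy, with high probability and uniformly in $q$.

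Since $\psi$ is uniformly continuous, some $[0,1]$-valued function $\varphi$ of the set of diffusing followers satisfies $|\mathbb E\varphi-\psi(q)|\le\varepsilon/2$ for all $q$. Apply Proposition 1 to $\varphi$ with accuracy $\varepsilon/2$ and $T=W$, taking these followers and $v_0$ as inputs. The condition $\varphi(\emptyset)=0$ is harmless, because $v_0$ always diffuses. □

For example, take $q=(1,\dots,1)/\sqrt d$, $\psi(q)=0$ and $\psi(-q)=1$. Every user strictly prefers $q$ to $-q$. Yet $q$ reaches at most $\varepsilon n$ users in expectation, while $-q$ reaches at least $(1-\varepsilon)n$.

### 5.4. Illustration

The condition $\rho>4$ can be checked by hand. On the dense MemeTracker corpus, [1] reports $(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(-3.33,\,9.49,\,3.99,\,0.95)$ for DRUC. It uses $\delta=0.9$, a similarity threshold of $0.35$ and an activity threshold of $0.5$. Users with zero similarity and zero activity then have $a\approx-8.65$.

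With a memory of 30 steps, that is $\xi_0=0.9^{29}$, we get $p\le30e^{a+0.95}<0.014$. By (3), twelve well-separated exposures succeed with probability below $0.17$. Twelve simultaneous exposures succeed with probability above $0.93$. Hence $\rho>5$, and the model formed by such users is universal by Theorem 2.

## 6. Influence maximization (IM)

The IM problem asks for a seed set of a given size with the largest spread.

Suppose first that pressure does not fade ($\delta=1$), that $F$ is concave, and that the spread is measured at a finite horizon. Unroll the process in time. The node $(v,t+1)$ has local function 1 if $(v,t)$ is active, and otherwise $F$ of the number of its other active in-neighbors. This function is monotone and submodular, so the spread is too [3], and the greedy guarantee applies.

By Theorem 3, the next result covers such concave responses, scaled by a small constant, for any $\delta<1$.

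**Theorem 5.** *Fix a model that has an inhibitor, as in the second case of Theorem 2 or in Theorem 3, and fix $0<\varepsilon<1/2$. It is NP-hard to distinguish, given a network on $n$ users and a budget $k\le n^\varepsilon$, between the following cases:*

- *some set of $k$ seeds has spread at least $(1-\varepsilon)n$;*
- *every seed set $S$, of any size, has spread at most $n^\varepsilon|S|$.*

*The networks can be taken acyclic if the inhibitor is.*

**Proof.** We reduce from satisfiability. Let $\Phi$ be a CNF formula on $k$ variables. A single circuit checking $\Phi$ would not suffice, since a seed could be placed at its output. We therefore pass the assignment down a tree and check it again at every node.

*The module.* A module has one input for each of the $2k$ literals, and contains the following gates.

- $Y$ is the AND, over all clauses, of the OR of the literals of the clause.
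- $X$ is the OR, over all variables, of the AND of the two literals of the variable. Let $c\ge2$ bound its total latency.
- $V=\mathrm{INH}(Y';X)$, where $Y'$ is a relay of $Y$ with delay $c$.
- For each literal $\ell$, there is an output $\mathrm{AND}(\ell,V)$.

An audience of $Q$ users is attached to $V$, with error $\theta$ for each member. We choose the other gates so that, for any input times, the probability that any of them errs is at most $\theta$. When none of them errs, the module has two properties.

1. If the inputs that arrive are exactly the literals of a satisfying assignment, then $Y$ diffuses and $X$ does not. So $V$ diffuses, and the outputs reproduce the assignment.
2. If $\Phi$ is unsatisfiable, then no output diffuses, whatever the input times.

To prove the second property, note that $V$ is silent if $Y$ is. If $Y$ diffuses at time $t$, then the literals that have arrived by time $t$ meet every clause. As $\Phi$ is unsatisfiable, they include both literals of some variable. Then $X$ diffuses by time $t+c$, which is no later than $Y'$, and $V$ is again silent.

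*The network.* Place a module at every node of a complete binary tree of height $H$. The outputs of each module are the inputs of its two children. The inputs of the root are $2k$ source users, which we count as part of the root module.

Take $\theta=\varepsilon/(6(H+1))$, and take $Q$ large enough that the audiences form a fraction at least $1-\varepsilon/2$ of all users. By Lemmas 1 and 2, each module has at most $b=(|\Phi|H)^{O(1)}$ users. Since $n\ge2^H$, a large enough constant multiple of $\log|\Phi|$ for $H$ gives $k\le5b\le n^\varepsilon$. The construction takes polynomial time.

*Satisfiable case.* Seed the $k$ sources of a satisfying assignment. Apply the first property along the path from the root to any module. Each audience member then diffuses with probability at least $1-(H+2)\theta\ge1-\varepsilon/2$. The spread is at least $(1-\varepsilon)n$.

*Unsatisfiable case.* Let $S$ be any seed set. Say that a module *emits* if one of its outputs diffuses. By the second property, a module without seeds emits with probability at most $\theta$, conditionally on the history of its ancestors.

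If a module contains a diffusing user, then either it contains a seed, or it has a nearest seeded ancestor at some distance $j\ge1$ and all $j-1$ modules between them emit. Since $\theta\le1/4$, the expected number of such modules is at most
$$|S|\Big(1+\sum_{j\ge1}2^j\theta^{j-1}\Big)\le5|S|.$$
Hence $\sigma(S)\le5b|S|\le n^\varepsilon|S|$. □

With budget $k$, the two cases have optimal spread at least $(1-\varepsilon)n$ and at most $n^{2\varepsilon}$. As $\varepsilon$ is arbitrary, IM in these models is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$. A much larger budget does not close the gap: in the second case, even $n^{1-2\varepsilon}$ seeds reach at most $n^{1-\varepsilon}$ users in expectation.

## 7. Conclusion

We have studied the stochastic process behind user-centered diffusion with geometrically fading pressure. On directed networks, and for the responses of Section 3.1:

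1. IC is, in its final outcome, the only such model that is monotone, submodular or a bond percolation;
2. When $\sup F=1$, any failure of monotonicity by a factor greater than 4 leads to universality, and for any response a low enough willingness does too;
3. In these two cases, influence maximization is NP-hard to approximate within $n^{1-\varepsilon}$, and this includes concave responses;
4. For the logistic response with a cutoff, positive weights and a low bias, the fraction of users reached can approximate any continuous $[0,1]$-valued function of the content.

A worst-case guarantee for seed selection in these models must therefore restrict the network or change the dynamics.

The classification is not complete. We do not know whether a model with $\rho>1$ can be 4-monotone, and we do not claim that the constant 4 is optimal. Models with $\sup F<1$ and a high willingness are covered only by Theorem 1. Greenwood's model with a transmission probability close to 1 is the simplest case left open.

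## References

[1] C. Lagnier, E. Gaussier, F. Kawala, User-centered probabilistic models for content diffusion in the blogosphere, Online Soc. Netw. Media 5 (2018) 61–75.

[2] D. Kempe, J. Kleinberg, É. Tardos, Maximizing the spread of influence through a social network, in: Proceedings of KDD, 2003, pp. 137–146.

[3] E. Mossel, S. Roch, Submodularity of influence in social networks: from local to global, SIAM J. Comput. 39 (6) (2010) 2176–2188.

[4] W. Chen, W. Lu, N. Zhang, Time-critical influence maximization in social networks with time-delayed diffusion process, in: Proceedings of AAAI, 2012.

[5] N. Ohsaka, Y. Yamaguchi, N. Kakimura, K. Kawarabayashi, Maximizing time-decaying influence in social networks, in: Proceedings of ECML PKDD, 2016.

[6] D. Ludwig, Final size distributions for epidemics, Math. Biosci. 23 (1975) 33–46.

[7] T. Sellke, On the asymptotic distribution of the size of a stochastic epidemic, J. Appl. Probab. 20 (1983) 390–394.

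[8] M. Greenwood, On the statistical measure of infectiousness, J. Hyg. 31 (1931) 336–351.

[9] P. Dodds, D. Watts, Universal behavior in a generalized model of contagion, Phys. Rev. Lett. 92 (2004) 218701.

[10] L. Gargano, P. Hell, J.G. Peters, U. Vaccaro, Influence diffusion in social networks under time window constraints, arXiv:1311.5193, 2013.

[11] N. Gayraud, E. Pitoura, P. Tsaparas, Diffusion maximization in evolving social networks, in: Proceedings of COSN, 2015.

[12] A. Gutfraind, Monotonic and non-monotonic epidemiological models on networks, arXiv:1005.3470, 2010.

[13] G. Schoenebeck, B. Tao, Beyond worst-case (in)approximability of nonsubmodular influence maximization, ACM Trans. Comput. Theory 11 (3) (2019).

[14] Q. Li, W. Chen, X. Sun, J. Zhang, Influence maximization with ε-almost submodular threshold functions, in: Proceedings of NIPS, 2017.

[15] W. Maass, Lower bounds for the computational power of networks of spiking neurons, Neural Comput. 8 (1996) 1–40.

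[16] A. Madhavan, T. Sherwood, D. Strukov, Race logic: a hardware acceleration for dynamic programming algorithms, in: Proceedings of ISCA, 2014.

[17] J.E. Smith, Space-time algebra: a model for neocortical computation, in: Proceedings of ISCA, 2018.

[18] G. Wilkerson, S. Moschoyiannis, H.J. Jensen, Spontaneous emergence of computation in network cascades, Sci. Rep. 12 (2022).

[19] E.F. Moore, C.E. Shannon, Reliable circuits using less reliable relays, J. Franklin Inst. 262 (1956) 191–208.

[20] L.G. Valiant, Short monotone formulae for the majority function, J. Algorithms 5 (1984) 363–366.
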